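\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\title{Greedy Adapts to Noise: A $6/7-O(\sqrt p)$ Guarantee\\
for Coverage with Success Probabilities at Most $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm for monotone submodular maximization under a cardinality constraint has worst-case ratio $1-1/e\approx0.632$, yet in experiments it is nearly optimal. Curvature and sharpness account for this only on instances whose parameters happen to be favorable.

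We prove a much stronger worst-case bound for a standard family of objectives. If each item covers each user independently with probability at most $p$, then greedy maximizes the expected coverage within a factor $1/(7/6+2\sqrt p)$, for every set system, all weights and every budget. As $p\to0$, its worst-case ratio lies between $6/7\approx0.857$ and $0.913$, and for every $p<1$ the ratio exceeds $1-1/e$. Up to a small error, the guarantees extend to facility location with arbitrary ratings that are observed independently with probability at most $p$, provided the optimum is large enough for concentration. The limit $6/7$ also holds for sums of concave over modular functions such as $\ln(1+x)$ when the weights are small. The proof rests on an energy inequality for the greedy trajectory.
\end{abstract}

\section{Introduction}
Recommendation, summarization and advertising all ask for a few items that together reach many users. The objective is monotone and submodular, and the usual method is the greedy algorithm. It attains a $1-1/e$ fraction of the optimum \citep{nwf}. This bound is tight already for facility location \citep{cfn}, and beating it for coverage functions is NP-hard \citep{feige}. On real data, however, greedy rarely loses more than a few percent \citep{bqs}.

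\citet{tsp} ask which features of practical instances are responsible. They propose \emph{sharpness}, a discrete form of the \L{}ojasiewicz inequality, and show that greedy benefits from it without being told its parameters. Two questions remain. First, sharpness is defined through an optimal solution, so it does not say in advance which models are easy. Second, it explains little on their facility-location benchmark, built from movie ratings with missing entries set to zero. There greedy was optimal in every run, and all four sharpness bounds were well below one.

In this work we identify a feature that can be read off the model: \emph{no single item is likely to satisfy a given user}. This holds when a user clicks on an advertisement, accepts an invitation or rates a movie only with small probability. Apart from independence of these events, we make no assumption on the instance. In particular, items may overlap arbitrarily and users may be covered almost surely by the chosen set.

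Our contributions are: (1) a guarantee for greedy that tends to $6/7$ as the success probabilities tend to zero, together with instances on which its ratio stays below $0.913$; (2) a guarantee above $1-1/e$ whenever the probabilities are bounded away from one; (3) a smoothed analysis of greedy for facility location with missing ratings; and (4) the limit $6/7$ for common sums of concave over modular functions with small weights. We do not determine the exact limiting constant.

\subsection{Problem Formulation}
Let $V$ be a set of $n$ items, let $1\le k\le n$, and let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Write $f_S(e):=f(S+e)-f(S)$. We study
\begin{equation}\label{eq:P}
\OPT:=\max\{f(S):|S|\le k\},\tag{P}
\end{equation}
and we fix an optimal set $S^*$ with $|S^*|=k$. For a sequence $e_1,\dots,e_k$ of distinct items, put
\[
S_t:=\{e_1,\dots,e_t\},\qquad g_t:=f_{S_{t-1}}(e_t),\qquad
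M_t:=\max_{e\notin S_{t-1}}f_{S_{t-1}}(e),\qquad \Gamma:=\sum_{t=1}^kM_t .
\]
The greedy algorithm produces a sequence with $g_t=M_t$ for all $t$, breaking ties arbitrarily. For $\delta\in[0,1)$, we call a sequence \emph{$\delta$-greedy} if $f(S_k)=\sum_tg_t\ge(1-\delta)\Gamma$. This relaxation lets us treat greedy run on an approximation of $f$.

\subsection{Our Contributions and Results}

\subsubsection{Diffuse Coverage}
\begin{definition}[Diffuse Coverage]\label{def:diffuse}
Let $p\in(0,1]$. A function $f$ is \emph{$p$-diffuse} if there are a measure space $(U,w)$ of users and integrable functions $q_e:U\to[0,p]$, $e\in V$, such that
\begin{equation}\label{eq:cover}
f(S)=\int_U\Big(1-\prod_{e\in S}(1-q_e)\Big)\,dw .
\end{equation}
\end{definition}

For finite $U$, this is the expected weight of the covered users when item $e$ covers user $i$ independently with probability $q_e(i)\le p$. Such objectives are used in news recommendation \citep{elarini} and in allocating advertising budgets \citep{agt}. Any weighted coverage function becomes $p$-diffuse if each chosen item works independently with probability at most $p$. An example is influence maximization in the independent cascade model \citep{kkt}, when each seed accepts its invitation with probability at most $p$. Our main result is the following.

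\begin{theorem}\label{thm:main}
Let $f$ be $p$-diffuse. Every $\delta$-greedy sequence for \eqref{eq:P} satisfies
\[
f(S_k)\ \ge\ \frac{1-\delta}{7/6+2\sqrt{p+2\delta}}\cdot\OPT .
\]
In particular, the greedy algorithm has ratio at least $1/(7/6+2\sqrt p)=6/7-O(\sqrt p)$.
\end{theorem}

For example, $p=10^{-3}$ gives a ratio above $0.81$. The constant $6/7$ is within $0.056$ of the truth.

\begin{proposition}\label{prop:upper}
For every $p>0$ there is a $p$-diffuse instance on which the greedy algorithm returns less than $0.913\cdot\OPT$.
\end{proposition}

Theorem~\ref{thm:main} improves on $1-1/e$ only for $p$ below about $0.04$. A separate and simpler argument covers the whole range. For $H\in[0,1]$ let $\psi_p(H):=1-H+(1-p)H\ln H$, and let $C(p)>1$ be the unique solution of
\begin{equation}\label{eq:C}
\int_0^1\frac{dH}{C(p)-\psi_p(H)}=1 .
\end{equation}

\begin{theorem}\label{thm:allp}
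Let $f$ be $p$-diffuse. Every $\delta$-greedy sequence for \eqref{eq:P} satisfies $f(S_k)\ge(1-\delta)\OPT/C(p)$. Moreover, $1/C(1)=1-1/e$, and $1/C(p)>1-1/e$ for every $p<1$.
\end{theorem}

Numerically, $1/C(p)$ is about $0.69$ at $p=1/2$ and tends to about $0.745$ as $p\to0$.

\subsubsection{Facility Location and Concave over Modular Functions}
Let an adversary choose the ratings of $m$ users for $n$ items, and let each rating be kept independently with probability at most $p$ and replaced by zero otherwise. Greedy sees only the resulting matrix, and we compare it with the optimum for that matrix. The next theorem covers this model.

\begin{theorem}\label{thm:smoothed}
Let $n\ge2$ and let $X_{ie}\in[0,1]$, for $i\in[m]$ and $e\in V$, be independent random variables with $\Pr[X_{ie}>0]\le p$. Let $F(S):=\sum_i\max_{e\in S}X_{ie}$, with $F(\emptyset):=0$, and let $\varepsilon\in(0,1/10]$. Suppose that
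\[
\max_{|S|\le k}\mathbb E\,F(S)\ \ge\ 12\,\varepsilon^{-2}k^2\ln n .
\]
Then, with probability at least $1-1/n$, the greedy algorithm run on $F$ returns a set $S_k$ with
\[
F(S_k)\ \ge\ \left(\max\left\{\frac1{7/6+2\sqrt{p+12\varepsilon}},\ \frac1{C(p)}\right\}-10\varepsilon\right)\cdot\max_{|S|\le k}F(S).
\]
\end{theorem}

Our second application involves no randomness. Consider a concave function of the form
\begin{equation}\label{eq:bern}
\varphi(x)=\int_{(0,\infty)}(1-e^{-sx})\,\pi(ds),\qquad 0<\int s\,\pi(ds)<\infty,
\end{equation}
where $\pi$ is a non-negative measure. Examples are $1-e^{-x}$, $\ln(1+x)$, $x/(1+x)$ and $(1+x)^\beta-1$ for $0<\beta<1$. The last three have densities proportional to $s^{-1}e^{-s}$, $e^{-s}$ and $s^{-1-\beta}e^{-s}$.

\begin{corollary}\label{cor:concave}
For every $\varphi$ of the form \eqref{eq:bern} and every $\varepsilon>0$ there is $a>0$ with the following property. For every budget, the greedy algorithm has ratio at least $6/7-\varepsilon$ on every function $f(S)=\sum_ic_i\,\varphi\big(\sum_{e\in S}a_{ie}\big)$ with $c_i\ge0$ and $0\le a_{ie}\le a$.
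\end{corollary}

\paragraph{Techniques.} The classical analysis and the sharpness analysis compare the item chosen at each step with the items of $S^*$. That item also beats every item that greedy chooses \emph{later}. Hence items chosen at nearly equal gains cannot overlap much. If we track the square root of the probability that each user is still uncovered, this becomes a bound on how far the trajectory can move while the gain drops by a given amount (Lemma~\ref{lem:energy}). For small $p$, concavity shows that greedy falls short only when later choices make earlier ones redundant, and this requires the trajectory to move far (Lemma~\ref{lem:survive}). A weighted Hardy inequality balances the two effects and yields $6/7$ (Lemma~\ref{lem:hardy}).

\subsection{Related Work}

\paragraph{Instance parameters.} Improved bounds for greedy are known under bounded curvature \citep{cc}, perturbation stability \citep{crv} and sharpness \citep{tsp}. We compare with curvature and sharpness at the end of Section~\ref{sec:small}. \citet{bqs} compute upper bounds on $\OPT$ that certify a solution on a given input.

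\paragraph{Random and perturbed inputs.} Theorem~\ref{thm:smoothed} is a smoothed analysis in the spirit of \citet{st}, although the ratio approaches $6/7$ only when most entries are erased. \citet{rz} perturb the budget and keep the function fixed. \citet{bcs} study greedy for maximum coverage on random set systems. For influence maximization in undirected networks, \citet{kl} show that greedy beats $1-1/e$ by a small constant.

\paragraph{Concave coverage.} The closest work concerns other algorithms for similar objectives. \citet{dry} exploit the concavity of coverage under Poisson rounding, which is the idea behind Lemma~\ref{lem:facts}(3) below. \citet{dmms} and \citet{bff} determine the best polynomial-time ratios for many concave coverage problems by rounding linear programs. For greedy on such objectives the bound in use is still $1-1/e$; see, e.g., \citet{flz}. We know of no earlier uniform improvement for greedy on $p$-diffuse functions.

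\paragraph{Proof ideas.} Constraints that relate different steps of a greedy run are familiar from factor-revealing linear programs \citep{jmmsv}. Bounding the length of a gradient trajectory by the change in the objective goes back to \citet{loj}. Lemma~\ref{lem:hardy} is proved by the classical method of completing a square with the help of a Riccati inequality.

\section{Analysis for Small Probabilities}\label{sec:small}
In this section we prove Theorem~\ref{thm:main}. Fix a $p$-diffuse $f$ and a sequence $e_1,\dots,e_k$ of distinct items. Integrals without a stated variable are over $(U,w)$, and norms and inner products are those of $L^2(w)$. Let $v_S:=\prod_{e\in S}(1-q_e)$, so that $f_S(e)=\int q_ev_S$ for $e\notin S$. We abbreviate
\[
q_t:=q_{e_t},\qquad v_t:=v_{S_t},\qquad Y:=\{t\in[k]:e_t\notin S^*\},\qquad \lambda:=(1-p)^{-1/2}.
\]
Statements that involve $\lambda$ assume $p<1$. Note that $|Y|=|S^*\setminus S_k|$. We start with three basic facts.

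\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item $M_1\ge\dots\ge M_k$, and $f_{S_{s-1}}(e_t)\le M_s$ whenever $s\le t$.
\item $\OPT\le\frac e{e-1}\Gamma$.
\item For every $S\subseteq V$,
\[
\OPT-f(S)\le\lambda\sum_{e\in S^*\setminus S}f_S(e)-\sum_{e\in S\setminus S^*}\int q_ev_S .
\]
\end{enumerate}
\end{lemma}
\begin{proof}\leavevmode
\begin{enumerate}
\item The first claim is submodularity. The second holds because $e_t\notin S_{s-1}$.
\item Monotonicity and submodularity give $\OPT\le f(S_{t-1})+kM_t\le\sum_{s<t}M_s+kM_t$. Hence $\OPT-\sum_{s\le t}M_s\le(1-1/k)(\OPT-\sum_{s<t}M_s)$. After $k$ steps, $\OPT-\Gamma\le\OPT/e$.
\item Let $\ell_e:=-\ln(1-q_e)$. Then $q_e\le\ell_e\le2\sinh(\ell_e/2)=q_e/\sqrt{1-q_e}\le\lambda q_e$. The integrand in \eqref{eq:cover} is $1-\exp(-\sum_{e\in S}\ell_e)$. Since $1-e^{-x}$ is concave,
\[
f(S^*)-f(S)\le\int v_S\Big(\sum_{e\in S^*\setminus S}\ell_e-\sum_{e\in S\setminus S^*}\ell_e\Big).
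\]
Use $\ell_e\le\lambda q_e$ in the first sum and $\ell_e\ge q_e$ in the second.\qedhere
\end{enumerate}
\end{proof}

Let $r_t:=\int q_tv_k$. This is the marginal value that a fresh copy of $e_t$ would have at the end of the run. Lemma~\ref{lem:facts}(3) gives
\begin{equation}\label{eq:exchange}
\OPT-f(S_k)\le\sum_{t\in Y}(\lambda M_k-r_t).
\end{equation}
Our task is to show that, on the whole, the $r_t$ are not much smaller than $M_k$.

\subsection{The Energy Inequality}
Define the trajectory, its steps and an error term by
\[
u_t:=\sqrt{v_t},\qquad D_t:=2(u_{t-1}-u_t)\ge0,\qquad \xi_t:=2(M_t-g_t)+pg_t .
\]
We have $D_t=2q_tu_{t-1}/(1+\sqrt{1-q_t})$ and $2(1-p)^{1/4}\le1+\sqrt{1-q_t}\le2$. Therefore
\begin{equation}\label{eq:D}
q_tu_{t-1}\le D_t\le\sqrt\lambda\,q_tu_{t-1}.
\end{equation}

\begin{lemma}[Energy Inequality]\label{lem:energy}
Let $x\in\mathbb R$ and let $T\subseteq\{t\in[k]:M_t\le x\}$. Then
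\begin{align}
\Big\langle D_t,\sum_{s\in T,\,s\le t}D_s\Big\rangle&\le\lambda\,(x-M_t+\xi_t)\qquad\text{for every }t\in T,\label{eq:en1}\\
\Big\|\sum_{t\in T}D_t\Big\|^2&\le\lambda\sum_{t\in T}\big(2(x-M_t)+\xi_t\big).\label{eq:en2}
\end{align}
\end{lemma}
\begin{proof}
Let $t\in T$ and $j:=\min T$. All steps are non-negative, so $\sum_{s\in T,\,s<t}D_s\le2(u_{j-1}-u_{t-1})$ pointwise. Also $2u_{t-1}(u_{j-1}-u_{t-1})\le v_{j-1}-v_{t-1}$. By \eqref{eq:D} and Lemma~\ref{lem:facts}(1),
\[
\Big\langle D_t,\sum_{s\in T,\,s<t}D_s\Big\rangle\le\sqrt\lambda\int q_t(v_{j-1}-v_{t-1})
=\sqrt\lambda\,\big(f_{S_{j-1}}(e_t)-g_t\big)\le\lambda(x-g_t).
\]
Again by \eqref{eq:D}, $\|D_t\|^2\le\lambda\int q_t^2v_{t-1}\le\lambda pg_t$. Adding the two bounds gives \eqref{eq:en1}. Adding twice the first to the second and summing over $t\in T$ gives \eqref{eq:en2}.
\end{proof}

The next lemma says that an item keeps its value unless the rest of the trajectory moves in its direction.

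\begin{lemma}\label{lem:survive}
For every $t\in[k]$ and $\alpha\in[0,1]$,
\[
r_t\ge\alpha(2-\alpha)\,g_t-\alpha\Big\langle D_t,\sum_{s\ge t}D_s\Big\rangle .
\]
\end{lemma}
\begin{proof}
Expanding $(u_k-\alpha u_{t-1})^2\ge0$ gives $v_k\ge\alpha(2-\alpha)v_{t-1}-\alpha u_{t-1}\cdot2(u_{t-1}-u_k)$. Here $2(u_{t-1}-u_k)=\sum_{s\ge t}D_s$. Multiply by $q_t$, integrate, and use $q_tu_{t-1}\le D_t$.
\end{proof}

\subsection{A Weighted Hardy Inequality}
For $x\in[1,6]$ define
\[
\alpha(x):=\frac{6-x}{5x},\qquad A(x):=x\,\alpha(x)\big(1-\alpha(x)\big),\qquad B(x):=\frac{6-x}{30},\qquad L(x):=A(x)+B(x),
\]
and let all four functions be zero for $x>6$. On $[1,6]$ we have
\[
1-\alpha(2-\alpha)x+L=1-\alpha x+B=\frac x6,\qquad L(x)=\frac{47}{25}-\frac{41x}{150}-\frac{36}{25x}.
\]
The AM--GM inequality gives $L\le1.88-2\sqrt{0.3936}<0.63$. Thus $L$ is continuous, and on $[1,\infty)$
\begin{equation}\label{eq:weights}
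1-\alpha(2-\alpha)x\le\frac x6-L,\qquad 0\le\alpha\le1,\qquad 0\le B\le\frac16,\qquad B\le L\le0.63,\qquad L'\le\frac76,
\end{equation}
where the last bound holds for $x\ne6$.

\begin{lemma}\label{lem:hardy}
Let $y,z:[1,6]\to L^2(w)$ be step functions and let $Z(x):=\int_1^xz(x')\,dx'$. Then
\[
\int_1^6\alpha\ip yZ\,dx\le\int_1^6\big(A\|y\|^2+B\|z\|^2\big)\,dx .
\]
\end{lemma}
\begin{proof}
Write $s:=x-1$. On $(1,6)$ we have $\alpha\ip yZ\le A\|y\|^2+\frac{\alpha^2}{4A}\|Z\|^2$ and $\frac{\alpha^2}{4A}=\frac{5B}{4s(1+s)}$. So it suffices to prove
\begin{equation}\label{eq:hardy}
\int_1^6\frac{5B}{4s(1+s)}\|Z\|^2\,dx\le\int_1^6B\|z\|^2\,dx .
\end{equation}
Put
\[
\sigma:=\frac{8+s}{5(3+2s)},\qquad \rho:=\frac1s-\sigma=\frac{(5-s)(3+s)}{5s(3+2s)} .
\]
Expand $\int_1^6B\|z-\rho Z\|^2dx\ge0$, use $2\ip zZ=(\|Z\|^2)'$, and integrate by parts. The boundary terms vanish because $B(6)=0$ and $\rho\|Z\|^2=O(s)$ as $s\to0$. Since $B'=-B/(5-s)$, we obtain
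\[
\int_1^6B\|z\|^2\,dx\ge\int_1^6B\Big(\frac\rho{5-s}-\rho'-\rho^2\Big)\|Z\|^2\,dx .
\]
Using $\sigma'=-13/(5(3+2s)^2)$, we compute
\[
s\Big(\frac\rho{5-s}-\rho'-\rho^2\Big)=\frac{3+s}{5(3+2s)}+2\sigma+s\sigma'-s\sigma^2=\frac{285+106s+14s^2-s^3}{25(3+2s)^2}.
\]
This is at least $5/(4(1+s))$ for $s\in[0,5]$, because
\begin{align*}
4(1+s)(285+106s+14s^2-s^3)-125(3+2s)^2&=15+64s-20s^2+52s^3-4s^4\\
&\ge15+s(64-20s+32s^2)>0 .
\end{align*}
This proves \eqref{eq:hardy}.
\end{proof}

\subsection{The Approximation Guarantee}
We now combine the lemmas. The idea is to parametrize the trajectory by the size of the gain instead of by time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta:=p+2\delta$. Since $f(S_k)\ge(1-\delta)\Gamma$, it suffices to show
\begin{equation}\label{eq:goal}
\OPT\le\big(7/6+2\sqrt\eta\big)\,\Gamma .
\end{equation}
If $\sqrt\eta\ge0.21$, this follows from Lemma~\ref{lem:facts}(2), as $7/6+0.42>e/(e-1)$. If $M_k=0$, then $\OPT=f(S_k)\le\Gamma$. So assume $\sqrt\eta<0.21$ and scale $f$ so that $M_k=1$. Then
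\[
M_t\ge1\ \text{ for all }t,\qquad k\le\Gamma,\qquad \sum_t\xi_t\le\eta\,\Gamma .
\]

\emph{Step 1: spreading the steps.} Let $h:=0.8\sqrt\eta$ and $I_t:=[M_t,M_t+h]$. For $x\ge1$ define
\[
z(x):=\frac1h\sum_{t\in[k]:\,x\in I_t}D_t,\qquad y(x):=\frac1h\sum_{t\in Y:\,x\in I_t}D_t .
\]
Then $Z(x):=\int_1^xz(x')\,dx'=\sum_s\omega_s(x)D_s$, where $\omega_s(x)\in[0,1]$ is the fraction of $I_s$ that lies below $x$.

Fix $t\in Y$ and $x\in I_t$, and apply Lemma~\ref{lem:survive} with $\alpha=\alpha(x)$. By \eqref{eq:weights} and $g_t\le x$, we have $1-\alpha(2-\alpha)g_t\le x/6-L(x)+(x-g_t)$. Moreover, $\sum_{s\ge t}D_s\le Z(x)+\sum_{s\ge t}(1-\omega_s(x))D_s$ pointwise. Hence
\[
1-r_t\le\frac x6-L(x)+(x-g_t)+\alpha(x)\ip{D_t}{Z(x)}+\alpha(x)\sum_{s\ge t}(1-\omega_s(x))\ip{D_t}{D_s}.
\]
Average over $x\in I_t$ and sum over $t\in Y$. With $\bar L_t$ the mean of $L$ on $I_t$, we get
\begin{equation}\label{eq:split}
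\sum_{t\in Y}(1-r_t)\le\sum_{t\in Y}\Big(\frac{M_t}6+(M_t-g_t)+\frac{7h}{12}-\bar L_t\Big)+J_1+J_2,
\end{equation}
where
\[
J_1:=\int_1^6\alpha\ip yZ\,dx,\qquad
J_2:=\frac1h\sum_{t\in Y}\sum_{s\ge t}\int_{I_t}\alpha(x)(1-\omega_s(x))\ip{D_t}{D_s}dx .
\]

\emph{Step 2: bounding $J_1$.} Apply Lemma~\ref{lem:hardy}, and then bound $\|y(x)\|^2$ and $\|z(x)\|^2$ by \eqref{eq:en2}. This gives
\[
J_1\le\frac\lambda{h^2}\sum_{t\in Y}\int_0^h(2a+\xi_t)L(M_t+a)\,da+\frac\lambda{h^2}\sum_{t\notin Y}\int_0^h(2a+\xi_t)B(M_t+a)\,da .
\]
Since $L'\le7/6$,
\[
\frac1{h^2}\int_0^h2a\,L(M_t+a)\,da-\bar L_t=\frac1{h^2}\int_0^h(2a-h)\big(L(M_t+a)-L(M_t+h/2)\big)\,da\le\frac{7h}{36}.
\]
Together with $B\le1/6$ and $L\le0.63$, this yields
\[
J_1\le\lambda\Big(\sum_{t\in Y}\bar L_t+\frac{k-|Y|}6+\frac{7h}{36}\,k+\frac{0.63}h\sum_t\xi_t\Big).
\]

\emph{Step 3: bounding $J_2$.} If $s\ge t$ and $x\in I_t$, then $x\ge M_s$. So $1-\omega_s(x)$ vanishes unless $x=M_s+a$ with $a\in[0,h]$, and in that case it equals $1-a/h$. For fixed $s$ and $x$, we sum over $t\le s$ by \eqref{eq:en1} with $T=\{t:x\in I_t\}$. Hence
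\[
J_2\le\frac\lambda h\sum_s\int_0^h\Big(1-\frac ah\Big)(a+\xi_s)\,da=\lambda\Big(\frac h6\,k+\frac12\sum_s\xi_s\Big).
\]

\emph{Step 4: collecting terms.} Our choice of $h$ and the bound $\sqrt\eta<0.21$ give $\frac{13h}{36}+\frac{0.63\eta}h+\frac\eta2\le1.19\sqrt\eta$. Therefore $J_1+J_2\le\lambda E$, where
\[
E:=\sum_{t\in Y}\bar L_t+\frac{k-|Y|}6+1.19\sqrt\eta\,\Gamma\ \le\ 0.63\,k+0.25\,\Gamma\ \le\ \Gamma .
\]
Write $\lambda E=E+(\lambda-1)E$ and insert this in \eqref{eq:split}. The terms $\bar L_t$ cancel. Also $\sum_{t\in Y}M_t+k-|Y|\le\Gamma$ and $f(S_k)+\sum_{t\in Y}(M_t-g_t)\le\Gamma$. By \eqref{eq:exchange},
\begin{align*}
\OPT&\le f(S_k)+(\lambda-1)k+\sum_{t\in Y}(1-r_t)\\
&\le\frac76\,\Gamma+\frac{7h}{12}\,k+1.19\sqrt\eta\,\Gamma+(\lambda-1)(k+E).
\end{align*}
Finally, $7h/12\le0.47\sqrt\eta$. As $p<0.05$, we also have $\lambda-1\le2p/3\le0.14\sqrt\eta$. The error terms add up to at most $(0.47+1.19+0.28)\sqrt\eta\,\Gamma$, which proves \eqref{eq:goal}.
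\end{proof}

\paragraph{Contrasting with curvature and sharpness.} Diffuse functions need not have small curvature. The $p$-diffuse function $1-(1-p)^{|S|}$ has curvature $1-(1-p)^{n-1}$, so the bound of \citet{cc} tends to $1-1/e$ as $n$ grows.

They need not be sharp either. \citet{tsp} call $f$ \emph{$(c,\theta)$-submodular sharp}, for $c\ge1$ and $\theta\in[0,1]$, if some optimal $S^*$ satisfies
\[
\max_{e\in S^*\setminus S}f_S(e)\ge\frac1{kc}\,(\OPT-f(S))^{1-\theta}\OPT^\theta
\]
for all $|S|\le k$. They prove the ratio $1-(1-\theta/c)^{1/\theta}$ under this condition. Take the linear function with one weight $1-1/e$ and $k-1$ weights $1/(e(k-1))$. It is $p$-diffuse for every $p$, with one private user per item. Letting $S$ consist of the heavy item forces $c\ge(1-1/k)e^\theta$. Since $\theta e^{-\theta}\le1-e^{-\theta}$, the certified ratio is at most $1-1/e+O(1/k)$. The dynamic versions of sharpness can do better, but they have $2k$ parameters that depend on $S^*$.

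\section{Analysis for Arbitrary Probabilities}\label{sec:all}
In this section we prove Theorem~\ref{thm:allp}. The function $\psi_p$ decreases strictly from $1$ to $0$ on $[0,1]$. Its role is given by the next lemma.

\begin{lemma}\label{lem:psi}
Let $b_1,\dots,b_j\in[0,p]$ have sum $b$, and let $H\in[0,1]$. Then $1-\prod_i(1-b_i)\le Hb+\psi_p(H)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the product. If $p=1$, use $1-\Pi\le\min\{b,1\}\le Hb+1-H$. Now let $p<1$. If $b\le p$, then $1-\Pi-Hb\le p(1-H)\le\psi_p(H)$, since $1-H+H\ln H\ge0$.

Suppose $b>p$. For fixed $b$, the concave function $\sum_i\ln(1-b_i)$ is minimized at a vertex of the feasible polytope, and at a vertex some $b_i$ equals $p$. For the other coordinates use $\ln(1-b_i)\ge-b_i/(1-p)$. This gives $\Pi\ge(1-p)e^{-s}$ with $s:=(b-p)/(1-p)$. As $e^{-s}+Hs\ge H-H\ln H$,
\[
1-\Pi-Hb\le1-pH-(1-p)(e^{-s}+Hs)\le\psi_p(H).\qedhere
\]
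\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allp}]
The integral $\int_0^1dH/(C-\psi_p(H))$ decreases continuously from $\infty$ to $0$ as $C$ runs over $(1,\infty)$, and it is strictly increasing in $p$. So $C(p)$ is well defined and strictly increasing. For $p=1$, equation \eqref{eq:C} reads $\ln\frac C{C-1}=1$, which gives $C(1)=e/(e-1)$.

Let $C:=C(p)$. It remains to show $\OPT\le C\,\Gamma$, and as before we may assume $M_k=1$. The function $\gamma(H):=C/(C-\psi_p(H))$ is strictly decreasing, with $\gamma(1)=1$ and $\int_0^1\gamma\,dH=C$. Let $H_0:=0$ and $H_t:=\min\{H\in[0,1]:\gamma(H)\le M_t\}$. Then $H_0\le H_1\le\dots\le H_k=1$, and
\begin{equation}\label{eq:H}
(H_t-H_{t-1})M_t\le\int_{H_{t-1}}^{H_t}\gamma\,dH,\qquad C+\psi_p(H_t)M_t\le CM_t .
\end{equation}
The first inequality holds because $\gamma>M_t$ on $[0,H_t)$. The second restates $\gamma(H_t)\le M_t$.

Let $R_t:=f(S^*\cup S_t)-f(S_t)$ and $N_t:=\sum_{e\in S^*\setminus S_t}f_{S_t}(e)$. For $t\in Y$, Lemma~\ref{lem:psi} gives
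\[
R_{t-1}-R_t=\int q_tv_{t-1}\Big(1-\prod_{e\in S^*\setminus S_t}(1-q_e)\Big)\le H_t(N_{t-1}-N_t)+\psi_p(H_t)M_t .
\]
For $t\notin Y$ we have $N_{t-1}-N_t\ge g_t$, so
\[
R_{t-1}-R_t=g_t\le H_t(N_{t-1}-N_t)+(1-H_t)M_t .
\]
Add these inequalities and sum by parts. Using $R_0=\OPT$, $R_k\le N_k$ and $N_{t-1}\le|S^*\setminus S_{t-1}|\,M_t$, we get
\[
\OPT\le\sum_t|S^*\setminus S_{t-1}|\,(H_t-H_{t-1})M_t+\sum_{t\in Y}\psi_p(H_t)M_t+\sum_{t\notin Y}(1-H_t)M_t .
\]
Split the first sum among the items of $S^*$ and apply \eqref{eq:H}. Each of the $|Y|$ items of $S^*\setminus S_k$ contributes at most $C$. An item $e_t\in S^*$ contributes at most $\int_0^{H_t}\gamma\,dH$. Therefore
\[
\OPT\le\sum_{t\in Y}\big(C+\psi_p(H_t)M_t\big)+\sum_{t\notin Y}\Big(\int_0^{H_t}\gamma\,dH+(1-H_t)M_t\Big).
\]
Each term of the first sum is at most $CM_t$ by \eqref{eq:H}. Since $M_t\ge1$ and $\gamma\ge1$, each term of the second is at most $M_t\int_0^1\gamma\,dH=CM_t$.
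\end{proof}

\section{Analysis for Specific Classes of Functions}

\paragraph{Facility location with missing ratings.} We show that the expected objective is diffuse and that greedy on the observed matrix is nearly greedy for it.

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
By independence,
\[
f(S):=\mathbb E\,F(S)=\sum_{i\in[m]}\int_0^1\Big(1-\prod_{e\in S}\big(1-\Pr[X_{ie}>x]\big)\Big)\,dx ,
\]
so $f$ is $p$-diffuse. Below, $\OPT$, $g_t$, $M_t$ and $\Gamma$ refer to $f$. For $|S|<k$ and $e\notin S$, the marginal $F_S(e)$ is a sum of independent $[0,1]$-valued variables and has mean $f_S(e)$. By Bernstein's inequality, the bound
\begin{equation}\label{eq:conc}
|F_S(e)-f_S(e)|\le\varepsilon\big(f_S(e)+\OPT/k\big)
\end{equation}
fails with probability at most $2\exp(-\varepsilon^2\OPT/(3k))\le2n^{-4k}$. There are at most $2n^k$ pairs $(S,e)$. So \eqref{eq:conc} holds for all of them with probability at least $1-4n^{-3k}\ge1-1/n$. Assume this from now on.

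Let $e_1,\dots,e_k$ be the greedy sequence for $F$. Comparing $e_t$ with an item that attains $M_t$ gives
\[
(1-\varepsilon)M_t-\varepsilon\OPT/k\le F_{S_{t-1}}(e_t)\le(1+\varepsilon)g_t+\varepsilon\OPT/k .
\]
Sum over $t$ and use $\OPT\le2\Gamma$ from Lemma~\ref{lem:facts}(2). We get $\Gamma-f(S_k)\le2\varepsilon(\Gamma+\OPT)\le6\varepsilon\Gamma$, so the sequence is $6\varepsilon$-greedy for $f$. Let $\tau\le1$ be the maximum of the two ratios in the statement. Theorems~\ref{thm:main} and~\ref{thm:allp} give $f(S_k)\ge(\tau-6\varepsilon)\OPT$.

Telescoping \eqref{eq:conc} shows $|F(S)-f(S)|\le2\varepsilon\OPT$ for all $|S|\le k$. Hence the ratio of greedy on $F$ is at least $(\tau-8\varepsilon)/(1+2\varepsilon)\ge\tau-10\varepsilon$.
\end{proof}

Independence of the missing entries is an idealization, and the concentration hypothesis requires many users. We do not claim that the small benchmark instances of \citet{tsp} satisfy either assumption.

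\paragraph{Concave over modular.} Here we discard the fast exponentials in \eqref{eq:bern}.

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Let $\delta\in(0,1)$. Choose $s_0$ with $\int_{s>s_0}s\,\pi(ds)\le\frac\delta2\int_{s\le s_0}s\,\pi(ds)$, and set $a:=\delta/s_0$. Define $f^0$ like $f$, with $\pi$ restricted to $(0,s_0]$. Then $f^0$ is $\delta$-diffuse, with users $(i,s)$ and $q_e(i,s)=1-e^{-sa_{ie}}$.

For $x\ge0$ and $0\le b\le a$, we have $\varphi(x+b)-\varphi(x)=\int e^{-sx}(1-e^{-sb})\,\pi(ds)$. The range $s>s_0$ contributes at most $be^{-s_0x}\int_{s>s_0}s\,\pi(ds)$. The range $s\le s_0$ contributes at least $\frac b2e^{-s_0x}\int_{s\le s_0}s\,\pi(ds)$, because $sb\le1$ there. Hence $f^0_S(e)\le f_S(e)\le(1+\delta)f^0_S(e)$ for all $S$ and $e$.

It follows that the greedy sequence for $f$ is $\delta$-greedy for $f^0$, and that $f^0\le f\le(1+\delta)f^0$. By Theorem~\ref{thm:main}, its ratio for $f$ is at least $\frac{1-\delta}{1+\delta}\big(7/6+2\sqrt{3\delta}\big)^{-1}$. This exceeds $6/7-\varepsilon$ for small $\delta$.
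\end{proof}

\begin{observation}
Small weights alone are not enough. Let $\varphi(x)=\min\{x,1\}$ and take a tight coverage instance for greedy. Replace each set by $N$ copies of weight $1/N$, and multiply the budget by $N$. Greedy may take all copies of its original first choice, then all copies of the second, and so on. Its ratio is then no better than before, however large $N$ is.
\end{observation}

\paragraph{A hard diffuse function.} Two types of items suffice for the upper bound.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
There are $k$ items of each type and one shared user of weight $1$. An item of the first type covers the shared user with probability $1-e^{-6/k}$. An item of the second type covers the shared user with probability $1-e^{-3/k}$, and it covers its own private user of weight $1/4$ with probability $3/k$. The function is $p$-diffuse for $k\ge6/p$.

Let $v$ be the probability that the shared user is still uncovered. Greedy prefers the first type as long as $v(e^{-3/k}-e^{-6/k})>3/(4k)$, that is, until $v$ falls to $1/4+O(1/k)$. So it takes $k\ln(2)/3+O(1)$ items of the first type and then only items of the second type. The items of the second type alone have value $7/4-e^{-3}$. As $k\to\infty$, the ratio of the two values tends to
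\[
\frac{7/4-\ln(2)/4-e^{-3}/2}{7/4-e^{-3}}=0.9127\ldots<0.913.\qedhere
\]
\end{proof}

\section{Extensions}

\subsection{Popular Items}
Data often contain items that reach some users with high probability. Such items do no harm if greedy takes them early.

\begin{proposition}
Let $f$ have the form \eqref{eq:cover} with arbitrary $q_e:U\to[0,1]$, and let $e_1,\dots,e_k$ be a greedy sequence. Suppose $q_e\le p$ for all items, except possibly those $e_t$ with $g_t>6g_k$. Then $f(S_k)\ge\OPT/(7/6+2\sqrt p)$.
\end{proposition}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses $q_e\le p$ in two places. In \eqref{eq:exchange} it is needed only for $e\notin S_k$. Users with $v_k=0$ can be dropped there, since they contribute at most zero to the left side of Lemma~\ref{lem:facts}(3) and zero to the right side. In Lemma~\ref{lem:energy} it is needed only for items $e_t$ with $M_t\le x$. Since $\alpha$, $A$ and $B$ vanish beyond $6$, the bounds on $J_1$ and $J_2$ require that lemma only for $x\le6M_k$.
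\end{proof}

\subsection{Allowing Exchanges}
The loss in Proposition~\ref{prop:upper} arises because greedy never revises a choice. With exchanges, the concavity used by \citet{dry} already gives a ratio that tends to one.

\begin{proposition}
Let $f$ be $p$-diffuse with $p<1$. If $|S|=k$ and no single exchange improves $S$, then $f(S)\ge(1-p)^{3/2}\OPT$.
\end{proposition}
\begin{proof}
Match each $o\in S^*\setminus S$ with a distinct $e\in S\setminus S^*$. By submodularity and local optimality,
\[
f_S(o)\le f_{S-e}(o)\le f_{S-e}(e)\le\lambda^2\int q_ev_S .
\]
Also $\sum_{e\in S}\int q_ev_S\le\sum_{e\in S}f_{S-e}(e)\le f(S)$. Lemma~\ref{lem:facts}(3) now gives $\OPT-f(S)\le(\lambda^3-1)f(S)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2012)]{agt}
N.~Alon, I.~Gamzu and M.~Tennenholtz. Optimizing budget allocation among channels and influencers. In \emph{WWW}, 2012.

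\bibitem[Balkanski et~al.(2021)]{bqs}
E.~Balkanski, S.~Qian and Y.~Singer. Instance specific approximations for submodular maximization. In \emph{ICML}, 2021.

\bibitem[Balkanski et~al.(2026)]{bcs}
E.~Balkanski, J.~Chatzitheodorou and F.~Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

\bibitem[Barman et~al.(2021)]{bff}
S.~Barman, O.~Fawzi and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In \emph{STACS}, 2021.

\bibitem[Chatziafratis et~al.(2017)]{crv}
V.~Chatziafratis, T.~Roughgarden and J.~Vondr\'ak. Stability and recovery for independence systems. In \emph{ESA}, 2017.

\bibitem[Conforti and Cornu\'ejols(1984)]{cc}
M.~Conforti and G.~Cornu\'ejols. Submodular set functions, matroids and the greedy algorithm. \emph{Discrete Applied Mathematics}, 7(3), 1984.

\bibitem[Cornu\'ejols et~al.(1977)]{cfn}
G.~Cornu\'ejols, M.~Fisher and G.~Nemhauser. Location of bank accounts to optimize float. \emph{Management Science}, 23(8), 1977.

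\bibitem[Dudycz et~al.(2020)]{dmms}
S.~Dudycz, P.~Manurangsi, J.~Marcinkowski and K.~Sornat. Tight approximation for proportional approval voting. In \emph{IJCAI}, 2020.

\bibitem[Dughmi et~al.(2011)]{dry}
S.~Dughmi, T.~Roughgarden and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.

\bibitem[El-Arini et~al.(2009)]{elarini}
K.~El-Arini, G.~Veda, D.~Shahaf and C.~Guestrin. Turning down the noise in the blogosphere. In \emph{KDD}, 2009.

\bibitem[Fahrbach et~al.(2026)]{flz}
M.~Fahrbach, M.~Liaee and M.~Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.

\bibitem[Feige(1998)]{feige}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Jain et~al.(2003)]{jmmsv}
K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi and V.~Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. \emph{Journal of the ACM}, 50(6), 2003.

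\bibitem[Kempe et~al.(2003)]{kkt}
D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem[Khanna and Lucier(2014)]{kl}
S.~Khanna and B.~Lucier. Influence maximization in undirected networks. In \emph{SODA}, 2014.

\bibitem[\L{}ojasiewicz(1963)]{loj}
S.~\L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.

\bibitem[Nemhauser et~al.(1978)]{nwf}
G.~Nemhauser, L.~Wolsey and M.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14, 1978.

\bibitem[Rubinstein and Zhao(2022)]{rz}
A.~Rubinstein and J.~Zhao. Budget-smoothed analysis for submodular maximization. In \emph{ITCS}, 2022.

\bibitem[Spielman and Teng(2004)]{st}
D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

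\bibitem[Torrico et~al.(2020)]{tsp}
A.~Torrico, M.~Singh and S.~Pokutta. On the unreasonable effectiveness of the greedy algorithm: greedy adapts to sharpness. arXiv:2002.04063, 2020.

\end{thebibliography}
\end{document}
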